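# Sparse Superposition Codes: Exact Read Complexity and a Phase Transition at the AMP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate message passing (AMP) decoder for sparse superposition codes reads every entry of the design matrix. We study how many entries any decoder must read for the section error rate to vanish. The design is i.i.d. Gaussian with $L$ sections of $M=L^{\mathsf a}$ columns, and the power allocation has a continuous positive profile. The decoder reads entries adaptively and has unlimited computing power, but it has not preprocessed the matrix. Write the least number of reads as $\kappa^*ML^2/\ln\ln M$. Below the state evolution threshold of AMP, we show that $\kappa^*$ equals an explicit constant that does not depend on the rate. At every rate above the threshold, it is strictly larger. The exponentially decaying profile is the unique optimum, with $\kappa^*=1/(2\mathcal C)$ at all rates below the capacity $\mathcal C$. For the flat allocation we determine $\kappa^*$ at every rate $R<\mathcal C$, and find that it diverges like $\ln\frac1{\mathcal C-R}$.

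## I. Introduction

Consider the channel $y=x+w$ with noise $w\sim\mathcal N(0,\sigma^2)$ and average input power $P$. With $\mathsf{snr}=P/\sigma^2$, its capacity in nats is
$$\mathcal C=\tfrac12\ln(1+\mathsf{snr}).$$
The sparse superposition codes (SPARCs) of Joseph and Barron [1], [2] form a codeword from one column in each of the $L$ sections of an $n\times ML$ Gaussian matrix. Rush, Greig and Venkataramanan [3] proved that AMP decodes these codes at every rate $R<\mathcal C$ when the power decays exponentially across sections. Their decoder takes time proportional to the size of the matrix. They also gave a state evolution criterion that assigns a threshold rate $R_{\rm AMP}$ to each power allocation.

We ask how far this decoding cost can be reduced, and whether $R_{\rm AMP}$ has any meaning for decoders other than AMP. To cover all decoders, we charge only for reading entries of the matrix.

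### A. Contributions of the Paper

We measure reads in units of $ML^2/\ln\ln M$, and write $\kappa^*(R)$ for the least cost of a vanishing section error rate. The model is given in Section II. It assumes an i.i.d. Gaussian design that has not been preprocessed, $M$ polynomial in $L$, and a continuous positive power profile.

- For every such profile, $\kappa^*(R)$ equals an explicit constant $\Gamma$ for $R<R_{\rm AMP}$, and exceeds $\Gamma$ for $R>R_{\rm AMP}$ (Theorem 1). The AMP threshold can therefore be defined without reference to any class of algorithms.
- The exponential profile of [3] uniquely minimizes $\Gamma$. With it, the fraction of the matrix that must be read is asymptotically $R/(2\mathcal C\ln M\ln\ln M)$, and an efficient decoder attains this.
- For the flat allocation we find $\kappa^*(R)$ on both sides of the threshold (Theorem 2).

### B. Related Work

The analyses in [2]–[5] concern decoders that correlate a residual with entire columns throughout the matrix. The Hadamard designs in [3], [6] reduce the cost by changing the code. We keep the code of [3] and optimize over decoders.

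Our decoder uses Wald's sequential test [7]. Sequential search for one drifting process among many goes back to Posner [8] and Zigangirov [9]; see also [10], [11]. Tiwari et al. [12] sample coordinates adaptively in inner product search and matching pursuit, and favor large coordinates of the query, as we do. In [8]–[11], an observation has a fixed strength and a candidate can be confirmed on its own. In a SPARC, both depend on what has been decoded in other sections. This dependence produces the transition.

AMP is known to be optimal among first-order methods [13] and, in matrix estimation, among low-degree polynomials [14], [15]. Our lower bound allows arbitrary computation. Its conclusion is an increase in the number of reads, and it does not establish computational hardness. The proof borrows the truncated overlap calculation used for all-or-nothing transitions [16], and the product argument for decision trees of Nisan, Rudich and Saks [17].

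### C. Paper Outline and Notation

Section II defines the model, Section III the decoder, and Section IV states the theorems. The lower bounds are proved in Section V, apart from one lemma whose proof fills Section VI.

"W.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ is understood in probability. The density of $\mathcal N(0,v\mathsf I)$ is $\varphi_v$, transposition is denoted by $^*$, and $x\wedge y=\min(x,y)$.

## II. The Codebook and the Cost of Decoding

Let $G$ be an $n\times ML$ matrix with i.i.d. $\mathcal N(0,1)$ entries, so $G=\sqrt nA$ in the notation of [3]. Its columns $g_c$ form $L$ sections of size $M$. A column $c$ in section $\ell$ has power $P_c=P_\ell$.

A *partial message* is a set of columns with at most one in each section. The message $J$ contains one uniformly chosen column from every section. These columns are *true*, the one in section $\ell$ is written $g_\ell$, and all other columns are *false*. The channel output is
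$$y=\sum_{\ell}\sqrt{P_\ell}\,g_\ell+w .$$

Limits are taken as $L\to\infty$ with $\ln M/\ln L\to\mathsf a\in(0,\infty)$ and $L\ln M/n\to R>0$. We put
$$H=\ln\ln M,\qquad \tau^2=\sigma^2+\sum_\ell P_\ell ,$$
so that $n=\Theta(Le^H)$.

*Power allocation.* We assume $\max_\ell|LP_\ell-\pi(\ell/L)|\to0$. The *profile* $\pi$ is continuous, positive and non-increasing on $[0,1]$, with integral $P$. Define
$$V(x)=\sigma^2+\int_x^1\pi,\qquad R_{\rm AMP}=\min_{x}\frac{\pi(x)}{2V(x)},\qquad \Gamma=\int_0^1\frac{V(x)}{\pi(x)}\,dx. \tag{1}$$
By [3, Lemma 1], once state evolution has decoded the sections up to position $x$, it next decodes those where $\pi>2RV(x)$. It therefore finishes if $R<R_{\rm AMP}$ and stalls if $R>R_{\rm AMP}$.

*Decoders.* A decoder is given $y$, the code parameters and private randomness. It reads entries of $G$ one at a time, adaptively, and outputs one column per section. A number $\kappa$ is *achievable* if some sequence of decoders reads at most $(\kappa+o(1))ML^2/H$ entries and has section error rate tending to zero in probability. The infimum of the achievable numbers is $\kappa^*(R)$. When finite, it is itself achievable, by a diagonal argument.

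*Some more notation.* For a partial message $S$, let
$$P_S=\sum_{c\in S}P_c,\quad v_S=\tau^2-P_S,\quad r_S=y-\sum_{c\in S}\sqrt{P_c}\,g_c,\quad \Lambda_S=\frac{\varphi_{v_S}(r_S)}{\varphi_{\tau^2}(y)} .$$
We also write $P_{\mathcal A}$ for the total power of a set $\mathcal A$ of sections. Three standard facts will be used.

**Fact 1.** W.h.p., $\|r_S\|^2/n=v_S+o(1)$ uniformly over $S\subseteq J$, and every submatrix of at most $L$ columns has operator norm at most $C_0\sqrt n$, for a constant $C_0$. The same holds after deleting a fixed set of $o(n)$ rows.

This follows from Gaussian concentration and union bounds over $2^L=e^{o(n)}$ and $(ML)^L=e^{O(n)}$ sets, respectively.

**Fact 2.** Let $z\sim\mathcal N(0,v\mathsf I)$ be the sum of $\sum_{\ell\in\mathcal A}\sqrt{P_\ell}g_\ell$ and independent Gaussian noise. Given $z$, the rows $(g_{\ell,i})_{\ell\in\mathcal A}$ are independent Gaussian vectors, with means $\sqrt{P_\ell}z_i/v$ and covariance $\mathsf I-bb^*$, where $b_\ell=\sqrt{P_\ell/v}$. Call this law $\mathbb P$, and let $\mathbb P'$ be obtained by replacing the covariance with $\mathsf I$. The second moment of $d\mathbb P/d\mathbb P'$ under $\mathbb P'$ is $(1-P_{\mathcal A}^2/v^2)^{-n/2}$. Hence, for any event $E$,
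$$\mathbb P(E)^2\le(1-P_{\mathcal A}^2/v^2)^{-n/2}\,\mathbb P'(E). \tag{2}$$
If $|\mathcal A|\le2$ and $v\ge\sigma^2$, the two laws are at total variation distance $o(1)$.

**Fact 3.** If $S'\subseteq S$, then averaging $\Lambda_S$ over independent standard Gaussian values of the columns in $S\setminus S'$ gives $\Lambda_{S'}$.

## III. The Screening Decoder

Fix a small $\gamma>0$. The decoder runs for a bounded number of rounds. Each round has its own block of $\lfloor n/H\rfloor$ rows, and the remaining $n-o(n)$ rows are the *main rows*. The decoder maintains a partial message $S$, initially empty.

### A. Screening

A round has a depth $K>0$ and a set $\mathcal A$ of sections that $S$ does not meet. From the round's block, take $n_0=\lceil LH\rceil$ rows in which
$$r_{S,i}\ge h:=\sqrt{2(1-\gamma)Hv_S},$$
giving up if there are too few. For $\ell\in\mathcal A$, put $\mu_\ell=\sqrt{P_\ell}\,h/v_S$. Read each column $c$ of section $\ell$ along these rows, and discard it as soon as the running sum of $\mu_\ell g_{c,i}-\mu_\ell^2/2$ falls below $-K$. A column that is never discarded *survives*, and is read in full.

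**Lemma 1.** Suppose $S$ and $\mathcal A$ were chosen without using the round's block, and $S$ has $o(L)$ false columns. Then w.h.p. at least $(1-e^{-K})|\mathcal A|-o(L)$ true columns survive, and the number of reads is at most
$$\frac{K}{1-\gamma}\cdot\frac MH\sum_{\ell\in\mathcal A}\frac{v_S}{P_\ell}+o\Big(\frac{ML^2}H\Big).$$

*Proof.* See Appendix A.

### B. Acceptance

Survivors are added to $S$, at most one per section, by one of two rules. Both use only the main rows.

**Lemma 2.** The following hold w.h.p.

(a) Fix $\delta>0$, and say that $c$ *passes* if $g_c^*r_S/\|r_S\|\ge(1+2\delta)\sqrt{2\ln M}$. Uniformly over partial messages $S$ with at most a given $o(L)$ false columns, only $o(L)$ sections contain a false column that passes. Among the sections not met by $S$ with $LP_\ell\ge2R(1+4\delta)^2v_S$, the true column passes in all but $o(L)$.

(b) Let the allocation be flat, and put
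$$\iota(x)=\frac12\ln\frac{\sigma^2+P}{\sigma^2+P(1-x)}. \tag{3}$$
Fix $f\in(0,1)$ with $\iota(f)>Rf$. Take any list of columns that contains at least $\lfloor fL\rfloor$ true ones. Then any minimizer of $\|r_S\|$ over partial messages of size $\lfloor fL\rfloor$ from the list has $o(L)$ false columns.

*Proof.* See Appendix B.

A round costs in proportion to $K$ and yields a fraction $1-e^{-K}$ of the true columns, so shallow rounds are the most economical. They can be used when rule (a) applies. Otherwise the decoder collects many true columns before it recognizes any, and keeps searching in sections where it has already succeeded. The lower bounds show that no decoder avoids this loss.

## IV. Read Complexity of SPARC Decoding

**Theorem 1.** In the model of Section II, for every profile $\pi$ and every $\mathsf a>0$:

(a) If $R<R_{\rm AMP}$, then $\kappa^*(R)=\Gamma$. This is attained with $O(ML^2/H)$ arithmetic operations.

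(b) We have $\kappa^*(R)\ge\Gamma$ for all $R$, and $\kappa^*(R)>\Gamma$ if $R>R_{\rm AMP}$.

(c) We have $\Gamma\ge1/(2\mathcal C)$, with equality only for $\pi(x)=2\mathcal C(\sigma^2+P)e^{-2\mathcal Cx}$. For that profile, $\kappa^*(R)=1/(2\mathcal C)$ for all $R<\mathcal C$.

For the flat allocation, $R_{\rm AMP}=\mathsf{snr}/(2(1+\mathsf{snr}))$. The function $\iota$ is strictly convex, so $\iota(f)/f$ increases from $R_{\rm AMP}$ to $\mathcal C$ on $(0,1)$. Let $f_R=0$ for $R\le R_{\rm AMP}$, and otherwise let $f_R>0$ solve $\iota(f_R)=Rf_R$.

**Theorem 2.** In the same model, with the flat allocation, for every $\mathsf a>0$ and $0<R<\mathcal C$,
$$\kappa^*(R)=\Big(1+\frac1{\mathsf{snr}}\Big)\ln\frac1{1-f_R}+\frac{1-f_R}{\mathsf{snr}}+\frac{(1-f_R)^2}2 . \tag{4}$$

*Remarks:*

1. Expression (4) is constant up to $R_{\rm AMP}$ and strictly increasing afterwards. Near capacity it equals $(1+1/\mathsf{snr})\ln\frac1{\mathcal C-R}+O(1)$. Power allocation thus saves an unbounded factor, even for decoders with unlimited computing power. At $\mathsf{snr}=15$ and $R=0.7\,\mathcal C$, the flat and exponential values are about $2.19$ and $0.36$.
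2. Above $R_{\rm AMP}$, our decoder for (4) uses exhaustive search.
3. For a general profile, we do not determine the value of $\kappa^*$ at or above $R_{\rm AMP}$. The error terms decay slowly, and we make no claim about practical block lengths.

### A. Proof of Theorem 1(c) and of the Upper Bounds

Since $\int\pi/V=2\mathcal C$, the Cauchy–Schwarz inequality gives $\Gamma\ge1/(2\mathcal C)$. Equality holds exactly when $\pi/V$ is constant. This is the exponential profile, for which $R_{\rm AMP}=\mathcal C$. The rest of (c) follows from (a).

Let $R<R_{\rm AMP}$. Split the sections into consecutive batches of about $\gamma L$. For each batch in turn, run $\lceil\gamma^{-1}\ln\gamma^{-1}\rceil$ rounds of depth $K=\gamma$ on its undecoded sections, accepting survivors that pass.

By induction and Lemmas 1 and 2(a), each round multiplies the number of undecoded sections in the batch by at most $e^{-\gamma}$, up to $o(L)$, and adds $o(L)$ false columns. At most a fraction $\gamma+o(1)$ of each batch is left over. During the batch at position $x$ we thus have $v_S\le V(x)+O(\gamma)$. The power condition in Lemma 2(a) then holds for small $\gamma$ and $\delta$, which continues the induction.

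As $\sum_{j\ge0}\gamma e^{-j\gamma}=1+O(\gamma)$, the total cost is w.h.p. at most $(\Gamma+O(\gamma))ML^2/H$. Stop the decoder if it exceeds this budget, and let $\gamma\to0$ slowly. The work is $O(1)$ per read, plus $O(nL)$ per round.

For Theorem 2, fix $f\in(f_R,1)$ and $\gamma<1-f$. Run one round on all sections with $1-e^{-K}=f+\gamma$, and accept by Lemma 2(b). Convexity gives $\iota'(f)>\iota(f)/f>R$, that is, $P>2R(\sigma^2+P(1-f))$. So the batch procedure applies to the remaining sections. As $\gamma\to0$, the bound on the cost tends to
$$\frac{\sigma^2+P}{P}\ln\frac1{1-f}+\int_f^1\frac{\sigma^2+P(1-x)}{P}\,dx, \tag{5}$$
which tends to (4) as $f\downarrow f_R$. ∎

## V. Proof of the Lower Bounds

The proof rests on two lemmas. Lemma 3 limits the quality of the rows a decoder can select, and Lemma 4 limits the progress it can make with them.

### A. Definitions and Notation for the Proof

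Fix an integer $D=\Theta(L/\sqrt H)$. When a column has been read $D$ times, we call it *opened* and reveal the rest of it free of charge. This only helps the decoder. A charged read of a new entry is a *probe*. Probe $t$ lies in row $i_t$, and the total number of probes is $Q$.

We may assume a deterministic bound $Q=O(ML^2/H)$. We may also assume that the decoder opens its output columns, at an extra cost of $DL=o(ML^2/H)$. Lemmas 3 and 4 are proved for every sequence of deterministic decoders, so they also hold for randomized ones. All quantities are frozen once the decoder halts.

Section $\ell$ is *found* at the time $T_\ell\le\infty$ when its true column is opened. A successful decoder finds $L-o(L)$ sections. Define
$$F_t=\#\{\ell:T_\ell\le t\},\qquad W_t=\sum_{\ell:T_\ell\le t}\frac1{P_\ell},$$
$$v_t=\sigma^2+\sum_{\ell:T_\ell\ge t}P_\ell,\qquad \Theta_t=\frac HM\sum_{s\le t}\frac1{v_s}.$$
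For a set $I$ of probe times and $z\in\mathbb R^n$, let
$$\Psi_I(z)=\frac1{2M}\sum_{t\in I}z_{i_t}^2 .$$
Each row is probed at most $ML$ times, so $\Psi_I(z)\le L\|z\|^2/2$.

### B. Row Selection Lemma

**Lemma 3.** Uniformly over all sets $I$ of probe times,
$$\Psi_I(w/\sigma^2)\le\frac HM\sum_{t\in I}\frac1{v_t}+o(L^2).$$

*Proof.* Fix $\gamma>0$. Let $\mathcal G_t$ be generated by $J$, $y$ and the entries revealed by time $t$. Let $v_t^{(i)}$ be $\sigma^2$ plus the power of the unrevealed true entries in row $i$. Let $u_{i,t}$ be $y_i$ minus the contribution of the revealed true entries, divided by $v_t^{(i)}$.

Gaussian conditioning gives $u_{i,t}=\mathbb E[w_i\mid\mathcal G_t]/\sigma^2$. The process $v_t^{(i)}$ is predictable, $u_{i,0}\sim\mathcal N(0,1/\tau^2)$, and the increments of $u_{i,t}$ are conditionally $\mathcal N(0,1/v_t^{(i)}-1/v_{t-1}^{(i)})$. Therefore $\exp(\lambda u_{i,t}-\lambda^2/(2v_t^{(i)}))$ is a martingale of mean one.

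Cover $[1/\tau^2,1/\sigma^2]$ by intervals of ratio $1+\gamma$, and apply the maximal inequality on each. For $X_i=\max_t v_t^{(i)}u_{i,t}^2$, this gives $\Pr(X_i>x)\le C_\gamma e^{-x/(2(1+\gamma))}$. Hence
$$\mathbb E\sum_i\big(X_i-2(1+\gamma)^2H\big)_+=O(ne^{-(1+\gamma)H})=o(L). \tag{6}$$

Call row $i$ *heavy* once the power of its probed true entries exceeds $\gamma\sigma^2$. Each true column receives at most $D$ probes, so only $O(D/\gamma)=o(L)$ rows ever become heavy. Up to and including the time at which row $i$ becomes heavy, $v_{t+1}\le(1+2\gamma)v_t^{(i)}$.

Let $\Delta_i$ be the largest subsequent displacement of $u_{i,t}$, with $\Delta_i=0$ if the row never becomes heavy. Doob's inequality gives $\mathbb E\Delta_i^2\le4\sigma^{-2}\Pr(i\text{ becomes heavy})$, so $\mathbb E\sum_i\Delta_i^2=o(L)$. Since $v_t$ is non-increasing,
$$\frac{|w_{i_t}|}{\sigma^2}\le\sqrt{\frac{(1+2\gamma)X_{i_t}}{v_t}}+\Delta_{i_t}+|e_t|,$$
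where $e_t=w_{i_t}/\sigma^2-u_{i_t,t-1}$ satisfies $\mathbb E[e_t^2\mid\mathcal G_{t-1}]\le\sigma^{-2}$.

Square this using $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$, and sum over $I$. We obtain the claimed main term, multiplied by $1+O(\gamma)$, plus at most a constant depending on $\gamma$ times
$$L\sum_i\Big[\big(X_i-2(1+\gamma)^2H\big)_++\Delta_i^2\Big]+\frac1M\sum_{t\le Q}e_t^2 .$$
This remainder does not depend on $I$ and has mean $o(L^2)$. The main term is $O(L^2)$ and $\gamma$ is arbitrary, so the lemma follows. ∎

### C. Main Progress Lemma

Call $f\in[0,1)$ *subcritical* if either $f=0$, or $\pi(0)f<V(0)$ and
$$\frac12\ln\frac{V(0)}{V(0)-\pi(0)f}<Rf. \tag{7}$$
Let $p=\min_\ell P_\ell$, and for $q\ge0$ let $\theta(q)=\lfloor qML\tau^2/(pH)\rfloor$.

**Lemma 4.** Fix a subcritical $f$, and fix $q\ge0$ and $\epsilon>0$. Write $\theta=\theta(q)$. The probability that $F_\theta\le fL$ and that, for some $t\ge\theta$,
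$$W_t>\frac Lp(1-e^{-q})+\Psi_{(\theta,t]}(w/\sigma^2)+\epsilon L^2, \tag{8}$$
tends to zero.

The lemma is proved in Section VI. Together with Lemma 3, it shows that if $F_\theta\le fL$ w.h.p., then uniformly over $t\ge\theta$,
$$W_t\le\frac Lp(1-e^{-q})+\Theta_t-\Theta_\theta+o(L^2). \tag{9}$$
The case $q=f=0$ needs no hypothesis, and gives
$$W_t\le\Theta_t+o(L^2)\quad\text{for all }t. \tag{10}$$

### D. Comments on Lemma 4

Inequality (10) says that progress is at most linear in the information gathered. Inequality (9) replaces the linear gain $q$ by $1-e^{-q}$ during a subcritical initial period.

The reason is that many nearly disjoint messages remain plausible during this period. They behave like many messages planted in one matrix. A decoder could try to leave a section as soon as it has found the column of one particular message, but it cannot do so for all of them at once.

### E. Proof of the Lower Bounds in Theorem 1

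We have $QH/M=\sum_tv_t(\Theta_t-\Theta_{t-1})$. Summation by parts and (10) give
$$\frac{QH}M\ge\sum_{\ell\text{ found}}\frac{v_{T_\ell}}{P_\ell}+\sigma^2(\Theta_Q-W_Q)_+-o(L^2). \tag{11}$$
Order the sections by $T_\ell$, placing the $o(L)$ unfound ones last. Up to $o(L^2)$, the sum in (11) equals
$$\sum_\ell\frac{\sigma^2}{P_\ell}+\sum_{\ell\text{ before }\ell'}\frac{P_{\ell'}}{P_\ell}. \tag{12}$$
Each pair contributes least when its stronger section comes first. That order gives $(\Gamma+o(1))L^2$, so $\kappa^*\ge\Gamma$.

Now let $R>R_{\rm AMP}$.

*Case 1: $\pi(0)<2RV(0)$.* Some $f>0$ is subcritical. By (10), there is a constant $q>0$, independent of the decoder, such that $F_{\theta(q)}\le fL$ w.h.p. In particular, $Q>\theta(q)$ and $\Theta_\theta\ge qL/p-o(L^2)$. Then (9) gives
$$\Theta_Q-W_Q\ge(q-1+e^{-q})L/p-o(L^2),$$
and (11) yields $\kappa^*>\Gamma$.

*Case 2: $\pi(0)\ge2RV(0)$.* Choose $x_0<1$ with $\pi(x_0)<2RV(x_0)$. Move $x_0$ to the leftmost point at which $\pi$ takes the same value. The inequality is preserved, $x_0>0$, and $\pi(x)>\pi(x_0)$ for $x<x_0$.

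Call the first $\lfloor x_0L\rfloor$ sections the *head* and the others the *tail*. Split $Q=Q'+Q''$ and the integral $\Gamma=\Gamma'+\Gamma''$ accordingly. The head and the tail are each SPARCs with noise $w$. A decoder for the whole code gives a decoder for either one, by simulating the other with private randomness.

Suppose that $\Gamma$ is achievable. Then (12) is within $o(L^2)$ of its minimum. By the choice of $x_0$, only $o(L^2)$ pairs have a tail section found before a head section.

Apply Lemma 4 with $q=f=0$ to the head, and Lemma 3, for the whole code, to the probes in the head. Summing by parts as before,
$$\frac{Q'H}M\ge\sum_{\ell\text{ found in the head}}\frac{v_{T_\ell}}{P_\ell}-o(L^2)\ge(\Gamma'-o(1))L^2 .$$
So the tail is decoded with at most $(\Gamma''+o(1))ML^2/H$ probes w.h.p., and we may impose this as a budget. The tail therefore attains its own constant in (1).

However, the tail has rate $(1-x_0)R$, initial profile value $(1-x_0)\pi(x_0)$ and limiting output variance $V(x_0)$. It falls under Case 1, which is a contradiction. ∎

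### F. Proof of the Lower Bound in Theorem 2

For $R\le R_{\rm AMP}$, (4) equals $\Gamma$. Otherwise fix $q$ and $f$ with $1-e^{-q}<f<f_R$. Then $f$ is subcritical, $p=P/L$ and $F_t=pW_t$.

We first show that $F_{\theta(q)}\le fL$ w.h.p. The bound holds at time $0$. If it holds at time $\theta(q')$ for some $q'\le q$, then (9) gives
$$F_{\theta(q'+\eta)}/L\le1-e^{-q}+\eta\tau^2/\sigma^2+o(1).$$
This is below $f$ for a small fixed $\eta>0$. We reach $q$ in finitely many steps.

Now put $\theta=\theta(q)$ and $X_t=1-e^{-q}+\epsilon+(p/L)(\Theta_t-\Theta_\theta)$, for a small $\epsilon>0$. By (9), w.h.p. $F_t\le LX_t$ for all $t\ge\theta$. Thus $v_t\ge\tau^2-PX_{t-1}$ for $t>\theta$, and $X_Q\ge1-o(1)$. Consequently
$$\frac{(Q-\theta)H}{ML^2}=\sum_{\theta<t\le Q}\frac{v_t}P(X_t-X_{t-1})\ge\int_{1-e^{-q}+\epsilon}^{1}\frac{\tau^2-Px}P\,dx-o(1).$$
Add $\theta H/(ML^2)=q\tau^2/P+o(1)$. Letting $\epsilon\downarrow0$ and $1-e^{-q}\uparrow f_R$ gives (5) at $f=f_R$, which is (4). ∎

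## VI. Proof of Lemma 4

### A. Useful Results on Sequential Search

A *search* consists of $M'$ independent columns. One of them, in a uniformly random position, is *planted* and has law $\mathcal N(m,\mathsf I)$ for a known $m\in\mathbb R^n$. The others have law $\mathcal N(0,\mathsf I)$. A strategy probes and opens columns as in Section V-A. Put
$$\Phi_t=\frac1{2M'}\sum_{s\le t}m_{i_s}^2,$$
and let $\Phi$ be the final value. Given $\alpha,K>0$ and $x\in[0,K]$, the *payoff* is
$$Z=\mathbf 1\{\text{success}\}-(\Phi\wedge K-x)_+-(1-e^{-x}). \tag{13}$$
Success means that the planted column is opened, and that at most $\alpha M'$ columns are opened in all.

**Lemma 5.** Every strategy satisfies
$$\mathbb EZ\le e^{-K}+(K+1)\big(\alpha+\sqrt{2\alpha}+\sqrt{8K/M'}\big).$$

*Proof.* We may assume that at most $\alpha M'$ columns are opened, since stopping before the limit is exceeded cannot decrease $Z$. Let $\mathbb E_0$ refer to the law with no planted column. Let $\xi_j(t)$ be the sum of $m_ig_{j,i}-m_i^2/2$ over the probes of column $j$ up to time $t$, and put
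$$Y_t=\frac1{M'}\sum_{j\text{ unopened at }t}e^{\xi_j(t)}.$$
For any nonnegative function $\psi$ of the history up to $t$,
$$\mathbb E[\psi\,;\text{ planted column unopened at }t]=\mathbb E_0[\psi Y_t]. \tag{14}$$

The average of all the $\xi_j(t)$ is $B_t-\Phi_t$. Under the null law, $B_t$ is a martingale with predictable quadratic variation $2\Phi_t/M'$. Also, $\xi_j^\star=\max_t\xi_j(t)$ exceeds $u$ with null probability at most $e^{-u}$, so $\mathbb E_0(\xi_j^\star)^2\le2$.

Replace $\xi_j(t)$ by $0$ for the opened columns, and apply Jensen's inequality to the resulting $M'$ numbers. With Cauchy–Schwarz, this gives
$$Y_t+\alpha\ge\exp\Big(-\Phi_t-|B_t|-\Big(\frac\alpha{M'}\sum_j(\xi_j^\star)^2\Big)^{1/2}\Big).$$
Hence $Y_t\ge e^{-\Phi_t}-\zeta$ whenever $\Phi_t\le K$, where
$$\zeta=\alpha+\max_{t:\Phi_t\le K}|B_t|+\Big(\frac\alpha{M'}\sum_j(\xi_j^\star)^2\Big)^{1/2}.$$
By Doob's inequality, $\mathbb E_0\zeta\le\alpha+\sqrt{8K/M'}+\sqrt{2\alpha}$.

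Applying (14) at the final time,
$$\Pr(\text{success})\le1-\mathbb E_0e^{-(\Phi\wedge K)}+e^{-K}+\mathbb E_0\zeta .$$
The increments of $h_t=(\Phi_t\wedge K-x)_+$ are predictable, and they vanish once $\Phi_{t-1}\ge K$. So (14) also gives
$$\mathbb E(\Phi\wedge K-x)_+\ge\mathbb E_0\sum_t(h_t-h_{t-1})Y_{t-1}\ge e^{-x}-\mathbb E_0e^{-(\Phi\wedge K)}-K\,\mathbb E_0\zeta .$$
Subtracting the second inequality from the first proves the lemma. ∎

**Lemma 6.** Fix $B,K,\epsilon'>0$ with $Be^{-K}<\epsilon'/2$. There is $c_*>0$, depending only on these, such that the following holds for small enough $\alpha$ and large enough $M'$. Take $k'$ independent searches, each with its own fixed $m$, $x$ and weight in $[0,B]$. For any strategy that interleaves them, the weighted sum of the payoffs is at least $\epsilon'k'$ with probability at most $e^{-c_*k'}$.

*Proof.* For a search of weight $b$, let $U$ be the largest conditional expectation of $e^{\lambda bZ}$ over all continuations of its current history. It is defined by backward induction. Since $Z\in[-K-1,1]$, Lemma 5 and Hoeffding's lemma bound its initial value by
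$$\exp\big(\lambda\epsilon'/2+\lambda^2B^2(K+2)^2/8\big).$$
The searches remain independent given their histories, and a probe changes only one history. The product of the $U$'s is therefore a supermartingale. At the end, it dominates the conditional expectation of $\exp(\lambda\sum bZ)$. Markov's inequality with a small $\lambda>0$ finishes the proof. ∎

### B. Proof of Lemma 4

Suppose the event in the lemma has probability bounded away from zero along a subsequence. Choose a constant $B\ge1/(Lp)$. Then choose, in order, $K$ with $Be^{-K}<\epsilon/8$, a small $\gamma>0$, and a large integer $k$. We reach a contradiction in five steps.

**Step 1: Replicas.** Let $\mathcal T$ consist of $y$ and the entries revealed by time $\theta$. Draw $k$ *replicas* $(J^\nu,G^\nu)$ independently from the law of $(J,G)$ given $\mathcal T$, and call the joint law $\mathbb P_k$. Replica $\nu$ has its own noise $w^\nu=y-\sum_{c\in J^\nu}\sqrt{P_c}g_c^\nu$ and its own run of the decoder. The runs agree up to time $\theta$.

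Let $\mathbb P_0$ be the same construction started from independent $J$, $G$ and $y\sim\mathcal N(0,\tau^2\mathsf I)$. Write $\Lambda_S^\nu$ for $\Lambda_S$ computed from $G^\nu$, and put $\bar\Lambda=\mathbb E_0[\Lambda_J\mid\mathcal T]$. Bayes' rule gives
$$\frac{d\mathbb P_k}{d\mathbb P_0}=\bar\Lambda^{1-k}\prod_{\nu=1}^k\Lambda_{J^\nu}^\nu . \tag{15}$$

We will use the following *coupling*. Given the messages, fix disjoint sets of columns $C^1,\dots,C^k$. Run the decoder up to time $\theta$ on one standard Gaussian matrix $G^\circ$. Let $G^\nu$ agree with $G^\circ$ on the revealed entries and on $C^\nu$, and take its other entries from an independent Gaussian matrix. This produces $\mathbb P_0$, because the unrevealed entries of $G^\circ$ are i.i.d. given $\mathcal T$.

Call a replica *typical* if it satisfies the following, for small constants $\delta,c>0$.

- (T1) $\bar\Lambda\ge1/L$.
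- (T2) $\|w\|^2\le2n\sigma^2$, and the operator norm bound of Fact 1 holds.
- (T3) $\Lambda_S\le M^{(1-\delta)|S|}$ for all $S\subseteq J$ with $L^{1-c}\le|S|\le fL$.
- (T4) $\Psi_{(0,\theta]}(y/\tau^2)\le(1+\gamma)qL/p+\gamma L^2$.

A replica is typical w.h.p. Indeed, (T1) fails with probability at most $1/L$, since $\bar\Lambda$ is the likelihood ratio of $\mathcal T$. Condition (T2) follows from Fact 1. Condition (T4) follows from $\mathbb E\sum_i(y_i^2/\tau^2-2(1+\gamma)H)_+=o(L)$.

Condition (T3) is empty if $f=0$. Otherwise, (7) and convexity give a $\delta>0$ such that $\frac n2\ln(\tau^2/v_S)\le(1-2\delta)|S|\ln M$ whenever $|S|\le fL$. The variable $\ln\Lambda_S-\frac n2\ln(\tau^2/v_S)$ has moment generating function $(1-\lambda^2P_S/\tau^2)^{-n/2}$, and $nP_S=O(|S|\ln M)$. It therefore exceeds $\delta|S|\ln M$ with probability at most $M^{-c'|S|}$, for some $c'>0$. There are at most $(eL^c)^s$ sets of size $s\ge L^{1-c}$, so a union bound proves (T3) for all small $c$.

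Under (T2), every $S\subseteq J$ satisfies
$$\|r_S-w\|=O\Big(\sqrt{n|J\setminus S|/L}\Big),\qquad \ln\frac{\Lambda_J}{\Lambda_S}\le O\Big(n\sqrt{|J\setminus S|/L}\Big). \tag{16}$$
The second bound follows from the first, because
$$\ln(\Lambda_J/\Lambda_S)\le\big(nP_{J\setminus S}+\|r_S\|^2-\|w\|^2\big)/(2\sigma^2).$$

Let $E$ be the event that every replica is typical, has $F_\theta\le fL$, and satisfies (8) at some time. By conditional independence and Jensen's inequality, $\mathbb P_k(E)$ is bounded away from zero.

**Step 2: The replicas are nearly disjoint.** In this step, "opened" refers to time $\theta$.

First consider unopened columns. In section $\ell$, let $\mathcal L$ be the set of unopened columns whose posterior probability given $\mathcal T$ exceeds $M^{-1/2}$. Then $|\mathcal L|\le M^{1/2}$. Two replicas share an unopened column in this section with probability at most
$$M^{-1/2}+\Pr(\text{the true column is in }\mathcal L).$$

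Condition on $y$ and on all the other sections, including their true positions. After the replacement in Fact 2, section $\ell$ is a search. Except with probability $1/n$, its mean satisfies $\|m\|_\infty^2=O(\ln n/L)$. In the notation of Lemma 5, we then have $\mathbb E_0e^{2\xi_j}\le e^{D\|m\|_\infty^2}=M^{o(1)}$. By Cauchy–Schwarz, the planted column lies in $\mathcal L$ with probability
$$\mathbb E_0\frac1M\sum_{j\in\mathcal L}e^{\xi_j}\le M^{-1/4+o(1)}.$$
By (2) and Markov's inequality, there is $c_1>0$ such that w.h.p. two replicas share at most $L^{1-c_1}$ unopened columns.

Next consider opened columns. Fix $J^1$, $J^2$ and $S\subseteq J^1\cap J^2$, and let $S'=S\cup(J^2\setminus J^1)$. Then
$$\mathbb E_0\Big[\frac{\Lambda^1_{J^1}\Lambda^2_{S'}}{\Lambda^1_S}\,;\ \text{all of }S\text{ is opened}\Big]\le1 . \tag{17}$$
To see this, use the coupling with $C^1=J^1$ and $C^2=J^2\setminus J^1$. On the stated event, all three factors can be computed from $G^\circ$. Drop the event, and integrate out $C^2$ and then $C^1$ using Fact 3.

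Suppose now that the two replicas are typical, have $F_\theta\le fL$, and share at most $L^{1-c_1}$ unopened columns. Suppose also that their shared opened columns form a set $S$ of size at least $L^{1-c}$. Necessarily $|S|\le fL$. In (15) for two replicas, use (T1), replace $\Lambda^2_{J^2}$ by $\Lambda^2_{S'}$ using (16), and then apply (T3) and (17).

Under $\mathbb P_0$, the expected number of $s$-element subsets of $J^1\cap J^2$ is $\binom LsM^{-s}$. The probability of the situation just described is thus at most
$$L\,e^{O(nL^{-c_1/2})}\sum_{s\ge L^{1-c}}\binom LsM^{-\delta s}.$$
This tends to zero if $c<\min(c_1/2,\mathsf a\delta)$, which we assume.

Let $\mathcal O$ be the set of sections in which some two replicas agree. We add the requirement $|\mathcal O|\le k^2L^{1-c}$ to $E$. Its probability stays bounded away from zero.

**Step 3: Passing to $k$ planted messages.** Let $S^\nu$ be $J^\nu$ with the sections in $\mathcal O$ removed. These sets are disjoint. By the coupling and Fact 3,
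$$d\mathbb Q=\prod_\nu\Lambda^\nu_{S^\nu}\,d\mathbb P_0$$
is a probability measure. Under $\mathbb Q$, the messages are independent and uniform. Given the messages and $y$, the sets $S^\nu$ are planted independently in $G^\circ$. That is, the columns of $S^\nu$ follow their conditional law in the model where $y$ is their weighted sum plus noise of variance $\tilde\sigma^2=\sigma^2+P_{\mathcal O}$.

Put $d=\lfloor L^{1-c/4}\rfloor$. By (15), (T1) and (16),
$$\mathbb Q(E)\ge e^{-O(nL^{-c/2})}=e^{-o(d)} . \tag{18}$$
By averaging, we can condition on $\mathcal O$ and on the message positions within it so that (18) is preserved. We also fix times $t_1,\dots,t_k$ at which (8) holds, which loses only a polynomial factor.

Under $\mathbb Q$, the vectors $\chi^\nu=r^\nu_{S^\nu}/\tilde\sigma^2-y/\tau^2$ have independent centered Gaussian entries of variance at most $\sigma^{-2}$. Put $U_i=(\sigma^2\sum_\nu(\chi_i^\nu)^2-8H)_+$. Then $\mathbb Ee^{U_i/4}\le1+2^{k/2}e^{-2H}$. Since $ne^{-2H}=o(L)$, we have $\sum_iU_i\le L$ except with probability $e^{-L/5}$. Adding this requirement to $E$ preserves (18), and gives
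$$\sum_\nu\Psi_{(0,\theta]}(\chi^\nu)\le\frac{8H\theta+ML^2}{2M\sigma^2}.$$
By (16), $\|w^\nu/\sigma^2-y/\tau^2-\chi^\nu\|^2=o(L)$. So on $E$, for large $L$,
$$\sum_\nu\Psi_{(0,\theta]}(w^\nu/\sigma^2-y/\tau^2)\le C_1L^2, \tag{19}$$
where $C_1$ does not depend on $k$.

**Step 4: The average payoff is positive on $E$.** Let $I_\ell$ be the set of probes in section $\ell$ up to time $\theta$. Let $I^\nu_\ell$ be the set of probes in section $\ell$ made by run $\nu$ up to time $t_\nu$. Put
$$\Phi^0_\ell=P_\ell\Psi_{I_\ell}(y/\tau^2),\qquad \Phi^\nu_\ell=P_\ell\Psi_{I^\nu_\ell}(w^\nu/\sigma^2).$$
Let $x_\ell$ be $(1+\gamma)\Phi_\ell^0$, rounded up to a multiple of $\gamma$ and then capped at $K$.

Define $Z^\nu_\ell$ by (13), with $\Phi=\Phi^\nu_\ell$ and $x=x_\ell$. Here success means that by time $t_\nu$, run $\nu$ has found section $\ell$ and has opened at most $MH^{-1/4}$ of its columns. The second condition fails in at most $Q/(DMH^{-1/4})=o(L)$ sections.

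We bound the two subtracted terms in (13). First,
$$(\Phi^\nu_\ell\wedge K-x_\ell)_+\le P_\ell\Psi_{I^\nu_\ell\setminus I_\ell}(w^\nu/\sigma^2)+(1+1/\gamma)P_\ell\Psi_{I_\ell}(w^\nu/\sigma^2-y/\tau^2).$$
Second, $1-e^{-x_\ell}\le1-e^{-\Phi^0_\ell}+2\gamma$. The function $(1-e^{-uz})/u$ decreases in $u$ and is concave in $z$, so (T4) gives
$$\sum_\ell\frac{1-e^{-x_\ell}}{P_\ell}\le\frac Lp(1-e^{-q})+O(\gamma)L^2 .$$
Combining these bounds with (8) and (19), on $E$ we have
$$\frac1{kL}\sum_{\nu,\ell}\frac{Z^\nu_\ell}{LP_\ell}\ge\epsilon-O(\gamma)-\frac{(1+1/\gamma)C_1}k-o(1)\ge\frac\epsilon2, \tag{20}$$
provided $\gamma$ is small and $k$ is large.

**Step 5: Reduction to independent searches.** Choose a uniformly random set $\mathcal A$ of $d$ sections outside $\mathcal O$. The summands in (20) are bounded. Given any outcome in $E$, their average over $\ell\in\mathcal A$ and $\nu$ is therefore w.h.p. at least $\epsilon/3$.

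In each section of $\mathcal A$, choose $k$ disjoint *parts* of $M'=\lfloor M/k\rfloor$ columns, uniformly subject to part $\nu$ containing the column of $J^\nu$. Equivalently, choose the parts first and then choose that column uniformly in its part. Define
$$\omega^\nu=y-\sum_{\ell\notin\mathcal O\cup\mathcal A}\sqrt{P_\ell}\,g^\nu_\ell,\qquad m^\nu_\ell=\frac{\sqrt{P_\ell}\,\omega^\nu}{\tilde\sigma^2+P_{\mathcal A}} .$$
By (16), $\|m_\ell^\nu-\sqrt{P_\ell}w^\nu/\sigma^2\|=O(L^{-c/8}\sqrt{\ln M})$, and both vectors have norm $O(\sqrt{\ln M})$.

For each column of section $\ell$, sum $(m^\nu_{\ell,i})^2/2$ over the probes made in it by run $\nu$ up to time $t_\nu$. These sums are $O(\ln M)$, and their average over the section is $\Phi^\nu_\ell+o(1)$. Apart from its one true column, part $\nu$ is a uniform sample from $M-k$ columns. Hoeffding's inequality for sampling without replacement shows that the average over part $\nu$ is also $\Phi^\nu_\ell+o(1)$, w.h.p. for all $\ell$ and $\nu$ at once.

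Let $\hat Z^\nu_\ell$ be the payoff (13) of run $\nu$ on part $\nu$ of section $\ell$, with $m=m^\nu_\ell$, $x=x_\ell$ and $\alpha=2kH^{-1/4}$. We have shown that $\hat Z^\nu_\ell\ge Z^\nu_\ell-o(1)$.

Now condition on $\mathcal A$, on the parts, and on the message positions outside $\mathcal A$. There are at most $(K/\gamma+2)^d$ possible vectors $(x_\ell)_{\ell\in\mathcal A}$. Hence, for some such conditioning and some deterministic choice of this vector,
$$\mathbb Q\Big(\sum_{\ell\in\mathcal A,\,\nu}\frac{\hat Z^\nu_\ell}{LP_\ell}\ge\frac{\epsilon dk}4\Big)\ge e^{-o(d)}(K/\gamma+2)^{-d}. \tag{21}$$

To bound this probability from above, use the coupling with $C^\nu$ equal to the union of $S^\nu$ and all parts numbered $\nu$. Condition further on $y$, on the columns of $G^\circ$ outside the parts, and on the auxiliary matrices of the coupling. This fixes every $m^\nu_\ell$.

The planted positions are now independent and uniform in their parts, and the other columns of the parts are standard Gaussian. The planted columns have the law in Fact 2 with $z=\omega^\nu$, independently over $\nu$. Replace their covariances by the identity. The total factor in (2) is $e^{O(knd^2/L^2)}=e^{o(d)}$.

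After this replacement, the parts are $dk$ independent searches. The common run up to $\theta$, followed by the $k$ continuations, is a single strategy that interleaves them. Indeed, continuation $\nu$ sees new entries of $G^\circ$ inside a part only if that part is numbered $\nu$. Lemma 6 with $\epsilon'=\epsilon/4$, together with (2), bounds the left side of (21) by
$$e^{o(d)}e^{-c_*dk/2}.$$
The constant $c_*$ does not depend on $k$. Taking $k>2\ln(K/\gamma+2)/c_*$ contradicts (21). ∎

## Appendix

### A. Proof of Lemma 1

Condition on $J$, $S$ and $\mathcal A$. On the round's block, $r_S$ has i.i.d. Gaussian entries of variance $v'=v_S+o(1)$. The number of qualifying rows is binomial with mean $Le^{(\gamma-o(1))H}$, so it exceeds $n_0$ w.h.p. Condition also on $r_S$ in the block.

For a false column in section $\ell$, the running sum is a Gaussian walk with drift $-\mu_\ell^2/2=-(1-\gamma)P_\ell H/v_S$. Its largest step has expected size $O(\mu_\ell\sqrt{\ln n_0})=o(1)$. By Wald's identity, the expected number of steps is at most $2(K+o(1))/\mu_\ell^2$.

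The Chernoff bound shows that this column survives with probability at most $e^{K/2-n_0\mu_\ell^2/8}=e^{-\Theta(H^2)}$. Full reads therefore add $ne^{-\Theta(H^2)}=o(L/H)$ per column in expectation. The costs of the false columns are independent and at most $2n$ each, so Chebyshev's inequality gives the stated bound. The true columns add only $O(nL)$ reads.

By Fact 2, any two true columns are within $o(1)$ in total variation of independent columns with unit variances. On the selected rows, their means are at least $\mu_\ell v_S/v'$. For such a column, with running sum $\xi$, the process $e^{-\lambda\xi}$ is a supermartingale when $\lambda=2v_S/v'-1=1-o(1)$. It is thus discarded with probability at most $e^{-K}+o(1)$. The pairwise covariances of the survival indicators are $o(1)$, and Chebyshev's inequality completes the proof. ∎

### B. Proof of Lemma 2

(a) First fix $S_0\subseteq J$, and put $e=r_{S_0}/\|r_{S_0}\|$. The scores $g_c^*e$ of the false columns are i.i.d. standard Gaussian. For fixed $\eta>0$, the probability that $\eta L$ sections contain a false score above $(1+\delta)\sqrt{2\ln M}$ is at most $2^LM^{-2\delta\eta L}$.

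By Fact 2, the scores of the true columns outside $S_0$ equal $\sqrt{P_\ell}\|r_{S_0}\|/v_{S_0}$ plus a Gaussian vector of covariance at most $\mathsf I$. This vector has squared norm at most $8L$, except with probability $e^{-2L}$. In that case only $o(L)$ of its entries exceed $(\delta/2)\sqrt{\ln M}$ in absolute value. Both probability estimates survive a union bound over the $2^L$ choices of $S_0$.

For a general $S$, take $S_0=S\cap J$. Fact 1 gives $v_{S_0}=v_S+o(1)$ and $\big\|r_S/\|r_S\|-e\big\|=o(1)$. Under the power condition, the mean of a true score is at least $(1+4\delta-o(1))\sqrt{2\ln M}$.

If replacing $e$ by $r_S/\|r_S\|$ changed $\eta L$ scores by more than $\delta\sqrt{\ln M}$, the operator norm bound would give $\eta\delta^2L\ln M=o(n)$, which is false. Since $\eta$ is arbitrary, (a) follows.

(b) By Fact 1, a minimizer satisfies $\|r_S\|^2\le n(v_S+o(1))$. Suppose that $S_0=S\cap J$ has size $xL$. Using Fact 1 again,
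$$\Lambda_S/\Lambda_{S_0}\ge e^{n(\iota(f)-\iota(x)-o(1))}.$$
For each fixed $S$, this ratio has mean one, by Fact 3. There are at most $4^LM^{(f-x)L}$ candidates with a given $x$.

Put $\psi(x)=\iota(x)-Rx$. By Markov's inequality, the probability that any of these candidates satisfies the last display is at most $e^{-n(\psi(f)-\psi(x)-o(1))}$. Convexity gives $\psi(f)-\psi(x)\ge(1-x/f)\psi(f)$, and $\psi(f)>0$. A union bound over $x$ shows that w.h.p. $x\ge f-o(1)$. The bound counts all partial messages, so it holds for every list. ∎
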